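\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\intercal}}
\allowdisplaybreaks

\title{The Number of Rounds Needed for Locally Private\\ Multi-Party Resource Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study considers parties that share $m$ resources and plan their operations with private linear programs. They coordinate under local differential privacy, without a trusted aggregator. We determine how much of the optimal utility a feasible plan can secure after $T$ rounds of communication. When the market is large enough to absorb the noise, the answer is, up to logarithmic factors, the fraction
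\[
\min\{1,\ T/W+T^2/m\},
\]
where $W$ is the number of equal shares of a resource that one party is able to consume. Hence, about $\min\{W,\sqrt m\}$ rounds are necessary and sufficient for any fixed fraction of the optimum. The proof has two parts. First, we give a private price adjustment algorithm that follows a central path. It needs about $\sqrt m$ rounds, where classical width-independent decomposition needs about $m$, and its plan is feasible with high probability even if it is stopped early. Second, we construct routing problems on which no protocol does better. This bound allows arbitrary messages and depends only logarithmically on the privacy budget. It therefore also applies to noiseless decomposition methods with messages of polynomial length.
\end{abstract}

\section{Introduction}

Carriers that pool vehicles, airlines that sell seats on common flights, and manufacturers that use the same plant all have to divide capacity among themselves. The best division depends on each firm's costs and technology, which the firms prefer to keep secret. The usual remedy is decomposition: prices are posted, each firm reports what it would use at those prices, and the prices are revised. Every such round requires all firms to replan and respond, and every round discloses something more about them.

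\citet{karaca} gave this procedure a formal privacy guarantee. In their algorithm, each party perturbs its own reports, so that no trusted aggregator is needed. They bound the error in the dual objective value after a fixed number of iterations. They also point out that stopping at that time costs both optimality and feasibility, and they leave open the design of a private algorithm that respects the capacities.

It is not clear how much of this loss is due to the subgradient method. Linear programs with nonnegative coefficients can be approximated in polylogarithmically many parallel steps \citep{luby}. Moreover, a party knows its whole model and could report far more useful things than its demand at one price. One might therefore hope that a better protocol would finish in a few rounds. This leads to our question: What is the best feasible plan that \emph{any} locally private protocol can reach in $T$ rounds?

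\subsection{Contributions}

We answer this question, up to logarithmic factors, for every $T$. Let the \emph{width} $W$ be the number of equal shares of a resource that a single party can consume. Without communication, the parties can secure a fraction $1/W$ of the optimum. We show that with $T$ rounds the best fraction is about $\min\{1,T/W+T^2/m\}$ (Theorem~\ref{thm:main}).

The main negative result is that polynomially many rounds are needed even for a crude approximation (Theorem~\ref{thm:lower}). It holds for all protocols, including those in which every party speaks in every round and keeps its final plan secret. The private constraints in the hard instances are ordinary flow constraints. A polynomial increase in the number of parties or in the privacy budget changes the bound only by a constant factor.

The main positive result is an algorithm that attains the term $T^2/m$ (Theorem~\ref{thm:path}). It uses only noisy demands at posted prices, although it posts many price vectors in one round. Its number of rounds does not depend on the sizes of the private programs, and it depends only logarithmically on $W$. We are not aware of an earlier $\widetilde O(\sqrt m)$ bound for this problem, even without privacy. The term $T/W$ is attained by the classical multiplicative update, which our lower bound thus shows to be nearly optimal when $W\le\sqrt m$.

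\subsection{Review of Related Literature}

\citet{hsu}, \citet{huang} and \citet{chen} solve allocation problems under joint differential privacy by noisy dual updates. They mainly study how much capacity is needed to absorb the noise. A trusted aggregator can run their iterations internally, so rounds of communication are not an issue there. The online algorithm of \citet{huang} consults the parties one after another. Recent work treats private online allocation \citep{yang} and positive linear programs with private constraints \citep{ene}.

\citet{smith} asked whether interaction is necessary for locally private optimization. \citet{dagan} proved that one round does not suffice for convex learning. \citet{joseph} separated successive numbers of rounds for a pointer chasing problem. For indivisible goods and bounded communication, \citet{dobzinski} showed that efficient allocation needs interaction. Lower bounds of order $\log\log m$ and $\log m/\log\log m$ rounds were then proved for matchings \citep{alon} and for subadditive auctions \citep{assadi}. Our bound is polynomial, and it concerns a linear program with divisible resources. Its proof uses an idea from pointer chasing \citep{nisan}: a message that carries little information says almost nothing about a randomly located part of the input.

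Without privacy, price-directed decomposition reaches a fixed accuracy in $\widetilde O(W)$ steps \citep{plotkin} or in $\widetilde O(m)$ steps \citep{grigoriadis}. \citet{klein} proved a lower bound of order $W\log m$, valid up to nearly $\sqrt m$, for methods that see the problem through one linear optimization per step. That bound does not cover many simultaneous prices or other kinds of messages. The distributed flow algorithm of \citet{awerbuch} needs a number of rounds that grows with the length of the routes, and long routes are also the source of difficulty in our instances.

Our algorithm combines two known tools. One is path following with a logarithmic barrier \citep{renegar}. The other is the reweighting of Gaussian queries, by which \citet{carmon} estimate gradients throughout a ball from one batch. We apply the reweighting to the logarithms of the prices, and we show that the distance travelled by the central path in these coordinates certifies the utility already obtained.

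\section{Methodology}

There are $K$ parties and $m$ shared resources. As in \citet{karaca}, party $k$ holds a dataset $\CD_k=\{A_k,B_k,b_k,u_k\}$ and chooses a plan $x_k$ in $X_k=\{x:B_kx\le b_k\}$. We measure each resource in equal shares, so every capacity equals $K$. The joint problem is
\begin{equation}\label{eq:lp}
Z=\max\Big\{\sum_{k=1}^K u_k\tr x_k:\ \sum_{k=1}^K A_kx_k\le K\one,\quad x_k\in X_k,\ k=1,\dots,K\Big\}.
\end{equation}
We write $z=Z/K$. Logarithms are natural unless a base is shown. Products, quotients, exponentials and logarithms of vectors are taken componentwise. The letters $c$ and $C$ denote positive absolute constants. The following assumption is in force throughout.

\begin{assumption}\label{as}
Each $X_k$ is a polytope that contains $0$. For a public number $W\in[1,K]$, every $x\in X_k$ satisfies $0\le u_k\tr x\le1$ and $0\le A_kx\le W\one$.
\end{assumption}

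Thus, a party may stay idle, and it does not produce shared resources. The entries of $B_k$ may have any sign.

\subsection{Protocols and Local Differential Privacy}

A \emph{$T$-round protocol} starts with public random coins. In each round, all parties publish a message simultaneously. A message may depend on the sender's dataset, its private coins, and everything published earlier. The \emph{transcript} $\Pi$ consists of the public coins and all messages. After the last round, each party chooses $x_k\in X_k$ using everything it knows. The plans are not published.

\begin{definition}[Local Differential Privacy]
A protocol is $(\epsilon,\delta)$-LDP if $\PP[\Pi\in S]\le e^\epsilon\PP'[\Pi\in S]+\delta$ for every event $S$, whenever $\PP$ and $\PP'$ refer to inputs that differ in the dataset of one party.
\end{definition}

Noise prevents a relative guarantee when the optimum is arbitrarily small, so we fix a level $\zeta\in(0,1/2]$. A protocol \emph{secures the fraction $\phi$} if, on every instance with $z\ge\zeta$, with probability at least $2/3$, the plans are feasible for \eqref{eq:lp} and have total utility at least $\phi Z$. Let $\phi^*(T)$ be the supremum of the fractions secured by $T$-round $(\epsilon,\delta)$-LDP protocols. Our main result follows. All proofs are given in Appendix~\ref{app}.

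\begin{theorem}\label{thm:main}
Let $\Phi(t)=\min\{1,\ t/W+t^2/m\}$ and $\Lambda=\log(Km(2+\epsilon)/\zeta)$. Suppose that
\[
K\ge3W\log(20m),\qquad 0\le\delta\le\frac1{10K},\qquad K\epsilon^2\ge(2mW/\zeta)^{C}.
\]
Then, for every $T\ge1$,
\[
c\,\Phi(T/\Lambda)\ \le\ \phi^*(T)\ \le\ C\,\Phi(T\Lambda).
\]
The left inequality needs only the third condition, and the right inequality needs only the first two.
\end{theorem}

The third condition can be met by many parties with a small privacy budget, or by fewer parties with a large one.

\subsection{A Short Path of Prices}

For prices $\lambda\ge0$, let $x_k(\lambda)$ maximize $u_k\tr x-\lambda\tr A_kx$ over $X_k$, with ties broken by a fixed order of the vertices. The average demand, utility and surplus are
\[
s(\lambda)=\frac1K\sum_kA_kx_k(\lambda),\qquad v(\lambda)=\frac1K\sum_ku_k\tr x_k(\lambda),\qquad g(\lambda)=v(\lambda)-\lambda\tr s(\lambda).
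\]
The function $g$ is convex, takes values in $[0,1]$, and has the subgradient $-s(\lambda)$. Each party could choose $\kappa$ times its plan in an optimal solution of \eqref{eq:lp}. Therefore,
\begin{equation}\label{eq:dual}
g(\lambda)\ge\kappa\,(z-\|\lambda\|_1)\qquad\text{for all }\kappa\in[0,1].
\end{equation}

We smooth these functions by perturbing each price by a small random percentage. Fix an accuracy $\alpha\in(0,1/4]$, and put
\[
\sigma=\frac{\alpha}{\sqrt{8\log(W/\alpha)}},\qquad \xi=\xi(\omega)=\exp\big(\sigma\omega-\tfrac12\sigma^2\one\big),\qquad\omega\sim\mathcal N(0,I_m).
\]
Each component of $\xi$ has mean one. Let $\bar s(\lambda)$, $\bar v(\lambda)$ and $\bar g(\lambda)$ be the expectations of $s$, $v$ and $g$ at $\lambda\xi$, and let $D(\lambda)=\E[\xi\,s(\lambda\xi)]$. For $\mu>0$, define
\begin{equation}\label{eq:central}
\lambda(\mu)=\arg\min_{\lambda>0}\Big\{\bar g(\lambda)+\one\tr\lambda-\mu\sum_j\log\lambda_j\Big\}.
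\end{equation}
We measure progress in the relative prices $q(\mu)=\lambda(\mu)/\mu$. Put $y(\mu)=\log q(\mu)$ and $\Psi(\mu)=\one\tr y(\mu)$.

\begin{lemma}\label{lem:path}
The minimizer in \eqref{eq:central} is unique and depends smoothly on $\mu$. Moreover:
\begin{enumerate}
\item[(i)] $q(\mu)\ge\one$, $\ \|q(\mu)-\one\|_1\le1/\mu$, and $\bar s(\lambda(\mu))\le\frac{1+\alpha}{1-\alpha}\one$.
\item[(ii)] $\bar v(\lambda(\mu))\ge\max\{z-m\mu,\ (1-e^{-\Psi(\mu)/m})z\}$.
\item[(iii)] The derivative of $y$ with respect to $\log(1/\mu)$ has Euclidean norm at most $\sqrt m$. For $\mu<\mu_0$, the curve $y$ between $\mu_0$ and $\mu$ has Euclidean length at most $\sqrt{\Psi(\mu)\log(\mu_0/\mu)}$.
\end{enumerate}
\end{lemma}

Part (i) says that every point of the path is nearly feasible. By (iii), the path can be long only if $\Psi$ is large, and by (ii) the utility is then large too. One round will take us a distance of about $\sigma$ along the path. After $T$ rounds, $\Psi$ is therefore about $T^2$, up to logarithmic factors.

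\subsection{Differentially Private Path Following}

Let $\beta\in(0,1)$ be a failure probability and $\eta\in(0,1)$ an additive tolerance. The algorithm uses the parameters
\begin{gather*}
\tau=\frac{\sigma\alpha\eta}{4W},\qquad R=1+\frac{4m}\eta,\qquad L=1+\frac{\sqrt m\,W}\sigma,\qquad\gamma=\frac1{LR^2},\qquad\nu=\frac{\gamma\tau}{2R\sqrt m},\\
J=\Big\lceil\frac1\nu\log\frac{2m}{\eta\tau}\Big\rceil,\qquad N=\Big\lceil\frac{10^3mW^2J}{\beta\gamma^2\tau^2}\Big\rceil,\qquad\mu_i=\frac{e^{-i\nu}}\tau\quad(i=0,\dots,J).
\end{gather*}
Both $J$ and $N$ are polynomial in $mW/(\alpha\beta\eta)$. The path is tracked by up to $J$ small steps
\begin{equation}\label{eq:step}
q^{(i+1)}=\operatorname{Proj}_{[1,R]^m}\Big(q^{(i)}-\frac1L\big(\one-\widehat D^{(i)}-\one/q^{(i)}\big)\Big),
\end{equation}
where $\widehat D^{(i)}$ estimates $D(\mu_iq^{(i)})$.

Many of these steps fit into one round. Suppose that $\tilde s^{\,i,l}$, $l=1,\dots,N$, are noisy average demands at the prices $\mu_i\bar q\,\xi(\omega^{i,l})$, where $\bar q$ is an earlier iterate. As long as $q^{(i)}$ is close to $\bar q$, we can use
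\begin{equation}\label{eq:est}
\widehat D^{(i)}_j=\frac1N\sum_{l=1}^N\tilde s^{\,i,l}_j\exp\big(a_j\tr\omega^{i,l}-\tfrac12\|a_j\|_2^2\big),\qquad a_j=\frac{\log(q^{(i)}/\bar q)}\sigma+\sigma e_j,
\end{equation}
where $e_j$ is the $j$th unit vector. Algorithm~\ref{alg} lists the steps. Its inner loop uses only published information.

\begin{algorithm}[ht]
\caption{Locally Private Path Following}\label{alg}
\begin{algorithmic}
\Require number of rounds $T$; privacy budget $\epsilon$; tolerances $\alpha,\beta,\eta$
\State $i\gets0$, $\ q^{(0)}\gets\one$
\For{$t=1,\dots,T$, as long as $i<J$,}
\State $\bar q\gets q^{(i)}$
\State Post $\mu_h\bar q\,\xi(\omega^{h,l})$ for $i\le h<J$ and $1\le l\le N$, with fresh public $\omega^{h,l}\sim\mathcal N(0,I_m)$
\State For each posted $\lambda$, party $k$ publishes $A_kx_k(\lambda)$ plus i.i.d.\ Laplace noise of scale $J^2NmW/\epsilon$
\State Average these reports over the parties to obtain $\tilde s^{\,h,l}$
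\While{$i<J$ and $\|\log(q^{(i)}/\bar q)\|_2\le\sigma$}
\State Compute $q^{(i+1)}$ by \eqref{eq:step} and \eqref{eq:est}, and set $i\gets i+1$
\EndWhile
\EndFor
\State With fresh public $\omega^1,\dots,\omega^N$, party $k$ adopts the plan $\frac{1-3\alpha}N\sum_lx_k(\mu_iq^{(i)}\xi(\omega^l))$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:path}
Algorithm~\ref{alg} is $(\epsilon,0)$-LDP. Suppose that $K\epsilon^2\ge2(J^2Nm)^2$. Then, for every $T\ge1$, with probability at least $1-\beta$, its plans are feasible for \eqref{eq:lp} and have total utility at least
\[
(1-3\alpha)\left(1-\exp\Big(-\frac{c\,\alpha^2\,T^2}{m\log^2(mW/(\alpha\eta))}\Big)\right)Z-\eta K.
\]
\end{theorem}

\paragraph{Remark.} \textit{No parameter of the algorithm depends on $T$. Stopping early lowers the utility but does not weaken the feasibility guarantee. Each party solves polynomially many copies of its own linear program.}

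\subsection{Multiplicative Updates for Small Width}

When $W$ is small, one price vector per round suffices. The following is a noisy form of the multiplicative method of \citet{plotkin}; see \citet{huang} for a jointly private version. Start from $\lambda^{(1)}=(\eta/m)\one$. In round $t$, each party publishes $A_kx_k(\lambda^{(t)})$ plus i.i.d.\ Laplace noise of scale $TmW/\epsilon$. With $\tilde s^{(t)}$ denoting the average report, set
\begin{equation}\label{eq:mw}
\lambda_j^{(t+1)}=\max\Big\{\frac\eta m,\ \lambda_j^{(t)}\exp\Big(\frac\alpha W\big(\tilde s_j^{(t)}-1\big)\Big)\Big\}.
\end{equation}
At the end, party $k$ adopts $\frac1{\varrho T}\sum_tx_k(\lambda^{(t)})$, where $\varrho=1+\alpha+\frac W{\alpha T}\log\frac{m(1+T)}\eta$.

\begin{proposition}\label{prop:mw}
This protocol is $(\epsilon,0)$-LDP. If $K\epsilon^2\ge2(Tm)^3W^2/(\alpha^2\beta)$, then with probability at least $1-\beta$ its plans are feasible and have total utility at least $(1-3\alpha)Z/\varrho-\eta K$.
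\end{proposition}

\section{Worst-Case Study}\label{sec:lower}

We now show that the better of these two algorithms is nearly optimal. We first describe a family of routing problems and then state what any protocol can achieve on it.

\subsection{Setup}\label{sec:setup}

Fix positive integers $d$, $H$ and $n$ with $n\le W$ and $Hn\le m$. We use $Hn$ of the resources and index them by pairs $(h,j)$, where $h\le H$ is a \emph{layer} and $j\le n$ is a \emph{label}.

Every party has a network with levels $0,\dots,H$. Each level has one node for each string in $\{0,1\}^d$. For $\chi\in\{0,1\}$, an arc of layer $h$ leads from the node $(\chi_1,\dots,\chi_d)$ of level $h-1$ to the node $(\chi_2,\dots,\chi_d,\chi)$ of level $h$. The party sends at most one unit of flow from the node $(0,\dots,0)$ of level $0$ to level $H$, and its utility is the amount sent. Its routes correspond to the strings in $\{0,1\}^H$. Each arc has a label. A unit of flow on an arc of layer $h$ with label $j$ consumes $n$ units of resource $(h,j)$. Only the labels are private, and Assumption~\ref{as} holds. Each resource can carry a total flow of $K/n$.

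The labels are random. First, draw a hidden vector $\theta$ uniformly from $\{1,\dots,n\}^H$. Then do the following independently for each party:
\begin{enumerate}
\item Give all arcs independent uniform labels.
\item Draw a uniform route $\chi\in\{0,1\}^H$, called the \emph{planted route}.
\item In each layer $h$, exactly one arc starts on the planted route and leaves it. Change the label of this arc to $\theta_h$.
\end{enumerate}
The party sees its labels, but neither $\theta$ nor $\chi$.

The planted routes spread the load evenly. Every other route uses one of the $H$ bottlenecks $(h,\theta_h)$. If $H$ is much smaller than $n$, a good solution thus requires the parties to find their planted routes. A party that knows the first few bottlenecks can follow its route that far. However, $d$ layers further on, the route may be at any of $2^d$ nodes, and the party cannot tell which labels are worth reporting. We show that one round uncovers at most $d$ new layers.

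\subsection{Results}

The argument needs much less than differential privacy.

\begin{definition}[Leakage]
A protocol has leakage at most $\Gamma$ if the mutual information satisfies $I(\CD_k;\Pi)\le\Gamma$ for every party $k$, every finitely supported distribution of $\CD_k$, and all fixed datasets of the other parties.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $K\ge3W\log(20m)$ and $T\ge1$. Consider a $T$-round protocol that either
\begin{enumerate}
\item[(a)] has leakage at most $\Gamma$, where $\Gamma\ge1$, or
\item[(b)] is $(\epsilon,\delta)$-LDP with $\delta\le1/(10K)$, in which case we put $\Gamma=\epsilon+\log(2T+2)$.
\end{enumerate}
Let $d=\lceil\log_2(10^4K^4T^2\Gamma)\rceil$ and $H=(T+1)d$. Then there is an instance with $Z\ge K/2$ on which, with probability at least $3/4$, the plans are infeasible or have total utility at most
\[
8\Big(\frac HW+\frac{H^2}m\Big)Z.
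\]
\end{theorem}

Each private program has $H2^{d+1}$ variables, which is polynomial in $K$, $T$ and $\Gamma$. Tolerating some overuse does not help much. If capacities may be exceeded by a known factor, the plans can be divided by that factor, so the bound grows by at most the same factor.

Case (a) covers several other classes of methods. A protocol in which each party sends at most $\Gamma$ bits has leakage at most $\Gamma$, even without noise. So does a protocol that is $\Gamma$-zCDP for each party \citep{bun}, because zCDP bounds the Kullback--Leibler divergence. This includes the algorithms of \citet{karaca}, with or without momentum and clipping. The theorem also applies to a trusted aggregator that only releases polynomially many bounded sums with Gaussian noise of at least inverse polynomial variance. The parties can simulate it by each adding $1/K$ of the variance, and the leakage remains polynomial.

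There is no conflict with the parallel algorithm of \citet{luby}. Written with nonnegative coefficients, our instances have one variable for each route, and the logarithm of the number of routes is of order $H$.

\section{Conclusion}

We have determined the trade-off between rounds and utility in locally private resource sharing, up to logarithmic factors. The fraction of the optimum that can be secured grows linearly in $T$ until $T$ is about $m/W$, and quadratically afterwards, until it reaches a constant at about $\min\{W,\sqrt m\}$ rounds. In the worst case, the utility lost by early termination is therefore unavoidable. The loss of feasibility, in contrast, can be avoided with high probability.

Some questions remain open. The polynomial condition on $K\epsilon^2$ in Theorem~\ref{thm:path} has a high degree, which we have not tried to reduce, and we have not tested the algorithm numerically. It would be useful to reach $\widetilde O(\sqrt m)$ rounds with as few parties as unlimited interaction requires. We have also not determined the best dependence on $\alpha$ when a fraction $1-\alpha$ is required and $\alpha$ tends to zero.

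\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proofs for the Algorithms}

We use two standard facts about $\omega\sim\mathcal N(0,I_m)$. For a bounded measurable function $F$ and a vector $a$,
\begin{equation}\label{eq:shift}
\E F(\omega+a)=\E\big[F(\omega)e^{a\tr\omega-\|a\|_2^2/2}\big],
\end{equation}
and the weight on the right has second moment $e^{\|a\|_2^2}$. Next, if $0\le F\le M$, then $y\mapsto\E F(y+\sigma\omega)$ is smooth. Its gradient is $\E[F(y+\sigma\omega)\omega]/\sigma$, so it is $(M/\sigma)$-Lipschitz.

Applying \eqref{eq:shift} with $a=\sigma e_j$ gives
\begin{equation}\label{eq:D}
D_j(\lambda)=\E\, s_j\big(\lambda\,\xi(\omega+\sigma e_j)\big).
\end{equation}
Hence, as functions of $\log\lambda$, both $D_j$ and $\bar s_j$ are $(W/\sigma)$-Lipschitz, $\bar v$ is $(1/\sigma)$-Lipschitz, and $\bar g$ is smooth. As a function of $\lambda$, $\bar g$ is an average of convex functions. Averaging the subgradient inequality for $g$ shows that $\nabla\bar g=-D$.

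\begin{proof}[Proof of Lemma~\ref{lem:path}]
The objective in \eqref{eq:central} has a positive definite Hessian and tends to infinity at the boundary of the orthant and at infinity. Its minimizer is thus unique, and it is smooth in $\mu$ by the implicit function theorem. Write $\lambda=\lambda(\mu)$, and evaluate all functions there. The optimality condition is
\begin{equation}\label{eq:foc}
D_j=1-\mu/\lambda_j=1-e^{-y_j},\qquad j=1,\dots,m.
\end{equation}
By the definitions and \eqref{eq:foc},
\begin{equation}\label{eq:value}
\bar v=\bar g+\lambda\tr D=\bar g+\|\lambda\|_1-m\mu.
\end{equation}

(i) Since $D\ge0$, we have $q\ge\one$. Since $\bar g\ge0$ and $\bar v\le1$, equation \eqref{eq:value} gives $\mu\|q-\one\|_1\le1$. If $\xi_j<1-\alpha$, then $\sigma\omega_j<-\alpha+\sigma^2/2\le-\alpha/2$. This has probability at most $e^{-\alpha^2/(8\sigma^2)}=\alpha/W$. Therefore, $(1-\alpha)\bar s_j\le D_j+W\cdot\alpha/W\le1+\alpha$.

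(ii) By \eqref{eq:dual} and $\E\xi=\one$, we have $\bar g\ge z-\|\lambda\|_1$. So \eqref{eq:value} gives $\bar v+m\mu\ge z$. Using $\bar g\ge0$ and the inequality of arithmetic and geometric means, it also gives $\bar v+m\mu\ge\|\lambda\|_1\ge m\mu e^{\Psi/m}$. Consequently,
\[
\bar v\ge(1-e^{-\Psi/m})(\bar v+m\mu)\ge(1-e^{-\Psi/m})z.
\]

(iii) Let a dot denote differentiation with respect to $\log(1/\mu)$. From $\lambda_j=\mu e^{y_j}$ and \eqref{eq:foc}, we obtain $\dot\lambda_j=\mu e^{y_j}(\dot y_j-1)$ and $\dot D_j=e^{-y_j}\dot y_j$. Convexity of $\bar g$ implies
\[
0\ge\dot\lambda\tr\dot D=\mu\sum_j\dot y_j(\dot y_j-1),\qquad\text{that is,}\qquad\|\dot y\|_2^2\le\dot\Psi.
\]
As $\dot\Psi\le\sqrt m\|\dot y\|_2$, the first claim follows. By the Cauchy--Schwarz inequality, the squared length between $\mu_0$ and $\mu$ is at most $\log(\mu_0/\mu)(\Psi(\mu)-\Psi(\mu_0))$. Finally, $\Psi(\mu_0)\ge0$.
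\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
\emph{Privacy.} Every round performs at least one step, so there are at most $J$ rounds. A party thus publishes at most $J^2Nm$ noisy numbers, each of sensitivity at most $W$. The Laplace mechanism and adaptive composition \citep{dwork} give $(\epsilon,0)$-LDP.

\emph{Estimation.} Consider step $i$, and condition on all earlier rounds and on the batches $h<i$ of the current round. This fixes $\bar q$ and $q^{(i)}$, whereas the Gaussian and Laplace variables of batch $i$ are still fresh. We have
\[
q^{(i)}\xi(\omega+\sigma e_j)=\bar q\,\xi(\omega+a_j).
\]
By \eqref{eq:shift} and \eqref{eq:D}, the estimate $\widehat D^{(i)}$ is therefore unbiased for $D(\mu_iq^{(i)})$. The loop condition gives $\|a_j\|_2\le2$. The averaged Laplace noise has variance $2(J^2NmW/\epsilon)^2/K\le W^2$. Hence,
\[
\E\|\widehat D^{(i)}-D(\mu_iq^{(i)})\|_2^2\le2e^4mW^2/N.
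\]
By Markov's inequality and a union bound, all estimation errors have norm at most $\gamma\tau/2$, except with probability $8e^4mW^2J/(N\gamma^2\tau^2)\le\beta/2$. We assume this event from now on.

\emph{Tracking.} We claim that $\|q^{(i)}-q(\mu_i)\|_2\le\tau$ for all iterates. For $i=0$, this is Lemma~\ref{lem:path}(i). Since $\eta/(4m)\le\mu_J\le\eta/(2m)$, the same part shows that $q(\mu)\in[1,R]^m$ for all $\mu\ge\mu_J$.

The vector $\one-D(\mu_iq)-\one/q$ is the gradient of
\[
q\mapsto\bar g(\mu_iq)/\mu_i+\one\tr q-\sum_j\log q_j,
\]
and it vanishes at $q(\mu_i)$. On $[1,R]^m$, the logarithm is $1$-Lipschitz, so $q\mapsto D(\mu_iq)$ is $(\sqrt mW/\sigma)$-Lipschitz. The eigenvalues of the Hessian thus lie in $[R^{-2},L]$. It follows that an exact step \eqref{eq:step} multiplies the distance to $q(\mu_i)$ by at most $1-\gamma$. The estimation error adds at most $\gamma\tau/2$. By Lemma~\ref{lem:path}(iii), $\|q(\mu_{i+1})-q(\mu_i)\|_2\le\nu R\sqrt m=\gamma\tau/2$. The claim follows by induction.

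\emph{Progress.} Let $i$ be the final index. If $i=J$, then Lemma~\ref{lem:path}(ii) gives $\bar v(\lambda(\mu_i))\ge z-\eta/2$. Otherwise, each of the $T$ rounds moved the logarithm of the iterate by more than $\sigma$. In each round, the point $y(\mu)$ then moved by at least $\sigma-2\tau\ge\sigma/2$. Lemma~\ref{lem:path}(iii) yields
\[
\Psi(\mu_i)\ge\psi:=\frac{\sigma^2T^2}{4\log(4m/(\eta\tau))}\ge\frac{c\,\alpha^2T^2}{\log^2(mW/(\alpha\eta))}.
\]
In both cases, $\bar v(\lambda(\mu_i))\ge(1-e^{-\psi/m})z-\eta/2$.

\emph{Output.} Replacing $\lambda(\mu_i)$ by $\mu_iq^{(i)}$ changes $\bar v$ and each $\bar s_j/W$ by at most $\tau/\sigma$. By Chebyshev's inequality, replacing the expectations by the final sample averages changes them by at most another $\tau/\sigma$, except with probability $(m+1)\sigma^2/(N\tau^2)\le\beta/2$. Note that $2\tau/\sigma\le\eta/2$ and $2W\tau/\sigma\le\alpha/2$. The average use of every resource is therefore at most
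\[
(1-3\alpha)\Big(\frac{1+\alpha}{1-\alpha}+\frac\alpha2\Big)\le1-\alpha+\frac\alpha2<1.
\]
The average utility is at least $(1-3\alpha)(1-e^{-\psi/m})z-\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mw}]
Privacy again follows from the Laplace mechanism and composition. Write $s^{(t)}=s(\lambda^{(t)})$ and $v^{(t)}=v(\lambda^{(t)})$. By Chebyshev's inequality and a union bound, $|\tilde s_j^{(t)}-s_j^{(t)}|\le\alpha$ for all $j$ and $t$ with probability at least $1-\beta$. Assume this event, and put $r=\alpha/W$ and $\kappa=1-3\alpha$.

For $a=s_j^{(t)}-1+\alpha\in[-1,W]$, we have
\[
e^{ra}-1\le r(a+\alpha|a|)\le r(1+\alpha)(s_j^{(t)}-\kappa).
\]
Also, $\lambda_j^{(t+1)}\le\lambda_j^{(t)}e^{ra}+r\eta/m$, because $\lambda_j^{(t)}e^{ra}\ge(1-r)\eta/m$. Inequality \eqref{eq:dual} states that $\sum_j\lambda_j^{(t)}(s_j^{(t)}-\kappa)\le v^{(t)}-\kappa z$. Summing over $j$, we get
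\[
\|\lambda^{(t+1)}\|_1-\|\lambda^{(t)}\|_1\le r(1+\alpha)(v^{(t)}-\kappa z+\eta)\le1.
\]
We sum this over $t$. Since $\lambda^{(T+1)}\ge\lambda^{(1)}$, the mean of the $v^{(t)}$ is at least $\kappa z-\eta$. We also obtain $\lambda_j^{(T+1)}\le1+T$. On the other hand, \eqref{eq:mw} gives
\[
\lambda_j^{(T+1)}\ge\frac\eta m\exp\Big(r\sum_t(s_j^{(t)}-1-\alpha)\Big).
\]
The mean of the $s_j^{(t)}$ is thus at most $\varrho$. Dividing the plans by $\varrho$ completes the proof.
\end{proof}

\subsection{Proof of the Lower Bound}

Let $d$ and $H$ be as in Theorem~\ref{thm:lower}. If $H>m$, the theorem is trivial. Otherwise, we use the instances of Section~\ref{sec:setup} with $n=\lfloor\min\{W,m/H\}\rfloor\ge1$. Only finitely many datasets occur, and leakage is needed only for these. We write as if the messages were discrete. For general messages, read probabilities as densities with respect to the sum of the sender's finitely many message kernels.

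Let $\Pi_{\le t}$ be the transcript up to round $t$, and let $\pi_0$ denote the public coins. Because the private coins are independent,
\begin{equation}\label{eq:product}
\PP[\Pi_{\le t}=\pi\mid\CD_1,\dots,\CD_K]=\PP[\pi_0]\prod_kw_{k,t}(\pi\mid\CD_k).
\end{equation}
Here, $w_{k,t}(\pi\mid\CD_k)$ is the probability that party $k$ sends its messages of rounds $1,\dots,t$ in $\pi$ when it is shown the remaining entries of $\pi$. It does not depend on the other parties' messages of round $t$, and $w_{k,0}=1$.

We first reduce case (b) to case (a) by truncating likelihood ratios.

\begin{lemma}\label{lem:trunc}
For every $T$-round $(\epsilon,\delta)$-LDP protocol, there is a $T$-round protocol with leakage at most $\epsilon+\log(2T+2)$ that, on every input, has the same outcome except with probability $2K\delta$.
\end{lemma}

\begin{proof}
Fix a reference dataset $\CD^0$. After drawing its message for round $t$, party $k$ checks whether $w_{k,t}(\pi\mid\CD_k)>2e^\epsilon w_{k,t}(\pi\mid\CD^0)$. If so, it sends a stop symbol instead. The protocol then ends, and all parties stay idle.

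Let $S$ be the set of original transcripts on which this inequality holds for party $k$ in some round. Let $\PP^0$ refer to the input with $\CD_k$ replaced by $\CD^0$. Splitting $S$ by the first such round and using \eqref{eq:product}, we find $\PP[S]\ge2e^\epsilon\PP^0[S]$. Privacy then gives $\PP[S]\le\PP[S]/2+\delta$, so $\PP[S]\le2\delta$. A union bound over the parties proves the claim about the outcome.

Now fix the datasets of all parties except $k$, and let these parties follow the modified protocol. For $t=1,\dots,T+1$, let $R_t$ be the transcript law when party $k$ follows its original strategy with $\CD^0$ but sends the stop symbol in round $t$. The value $t=T+1$ means that it never does. For every $\CD_k$, the modified transcript law is pointwise at most $2e^\epsilon\sum_tR_t$. Its divergence from the fixed law $\sum_tR_t/(T+1)$ is thus at most $\epsilon+\log(2T+2)$. This bounds the mutual information.
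\end{proof}

From now on, the protocol has leakage at most $\Gamma$, and $\PP$ includes the random choice of the instance. Let $P^\theta$ be the law of one dataset given $\theta$. Let $P_t^\theta$ be the law obtained when labels are changed only in the layers $h\le td$. Replacing a label by a fresh uniform label does not alter its law. Hence, $P_t^\theta$ is the average of $P^\theta$ over $\theta_{>td}$. Define
\[
G_{k,t}=\E_{\CD\sim P^\theta}\,w_{k,t}(\Pi_{\le t}\mid\CD),\qquad F_{k,t}=\E_{\CD\sim P_t^\theta}\,w_{k,t}(\Pi_{\le t}\mid\CD).
\]
Both are functions of $\theta$ and the transcript. Let $\CG_t$ be the event that $G_{k,t}\le(1+1/K)F_{k,t}$ for all $k$. The event $\CG_0$ always holds.

We compare $\PP$ with auxiliary experiments $\QQ_{k,t}$, for $t=0,\dots,T$. In $\QQ_{k,t}$, the vector $\theta$ is uniform, party $k$ draws its dataset from $P^\theta$, and the other parties draw theirs from $P_t^\theta$. The entries $\theta_{>td}$ then affect only party $k$. We may therefore generate this experiment in the following order.
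\begin{itemize}
\item[$(*)$] Draw $\theta_{\le td}$, the other datasets, and party $k$'s labels and route bits in the layers $h\le td$. Give its remaining arcs independent uniform labels. Run the protocol. Only then draw its remaining route bits $\chi_{>td}$ uniformly, and read $\theta_{>td}$ from the arcs that leave the route.
\end{itemize}

\begin{lemma}\label{lem:round}
For $t=1,\dots,T$, we have $\PP[\CG_{t-1}\setminus\CG_t]\le eK(K+1)\sqrt{2^{-d}\Gamma/2}$.
\end{lemma}

\begin{proof}
Fix $k$. Let $M$ consist of $\Pi_{\le t-1}$ and the message of party $k$ in round $t$. The event $S=\{G_{k,t}>(1+1/K)F_{k,t}\}$ is determined by $(\theta,M)$, and so is $\CG_{t-1}$. Put $\QQ=\QQ_{k,t-1}$. The datasets are independent given $\theta$, so \eqref{eq:product} gives
\[
\PP[M\mid\theta]=\PP[\pi_0]\,G_{k,t}\prod_{l\ne k}G_{l,t-1},\qquad
\QQ[M\mid\theta]=\PP[\pi_0]\,G_{k,t}\prod_{l\ne k}F_{l,t-1}.
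\]
Since $(1+1/K)^{K-1}\le e$, it follows that
\begin{equation}\label{eq:change}
\PP[\CG_{t-1}\cap S]\le e\,\QQ[S].
\end{equation}

We next show that, under $\QQ$,
\begin{equation}\label{eq:info}
I(\theta_{>td};M\mid\theta_{\le td})\le2^{-d}\Gamma.
\end{equation}
Use the order $(*)$ with $t-1$ in place of $t$. Let $U$ consist of everything drawn in its first step, together with party $k$'s labels in all layers $h\le td$. Let $Y=(Y_1,Y_2,\dots)$ list its labels in the layers $h>td$, layer by layer, and let $\chi'=\chi_{>(t-1)d}$. The $Y_i$ are independent, uniform, and independent of $U$. The string $\chi'$ is independent of $(U,Y,M)$.

Let $E$ be the set of arcs that leave the planted route in the layers $h>td$, so that $\theta_{>td}=Y_E$. The arc of $E$ in layer $h$ is specified by $(\chi_{h-d},\dots,\chi_{h-1},1-\chi_h)$. All these bits belong to $\chi'$. Thus, $E$ is a function of $\chi'$, and it contains any given arc with probability at most $2^{-d}$. For a fixed set $E$, the chain rule and the independence of the labels give
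\[
I(Y_E;M\mid U)\le\sum_{i\in E}I(Y_i;M\mid U,Y_1,\dots,Y_{i-1}).
\]
Averaging over $\chi'$, we obtain
\[
I(Y_E;M\mid U,\chi')\le2^{-d}I(Y;M\mid U)\le2^{-d}\Gamma.
\]
The last step is the leakage bound, which applies because $U$ fixes the other datasets. Finally, $\theta_{\le td}$ is a function of $(U,\chi')$, and $Y_E$ is independent of $(U,\chi')$. The left side of \eqref{eq:info} is hence at most $I(Y_E;M,U,\chi')=I(Y_E;M\mid U,\chi')$. This proves \eqref{eq:info}.

The factors $F_{l,t-1}$ do not depend on $\theta_{>td}$. Averaging over these entries gives
\[
\QQ[M\mid\theta_{\le td}]=\PP[\pi_0]\,F_{k,t}\prod_{l\ne k}F_{l,t-1}.
\]
Let $\QQ'$ be the law of $(\theta,M)$ when $\theta$ is uniform and $M$ is drawn from this conditional law. The divergence of $\QQ$ from $\QQ'$ equals the left side of \eqref{eq:info}, and the likelihood ratio is $G_{k,t}/F_{k,t}$. The definition of $S$ and Pinsker's inequality yield
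\[
\frac{\QQ[S]}{K+1}\le\QQ[S]-\QQ'[S]\le\sqrt{2^{-d}\Gamma/2}.
\]
We insert this into \eqref{eq:change} and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider case (a) first. By Lemma~\ref{lem:round} and the choice of $d$, the event $\CG_T$ fails with probability at most
\[
eTK(K+1)\sqrt{2^{-d}\Gamma/2}\le0.029.
\]

Decompose each party's final flow into routes by a fixed rule. Let $f_k$ be the amount that party $k$ assigns to its planted route. On $\CG_T$, the joint law of $\theta$, the transcript, and party $k$'s dataset, planted route and plan is at most $e$ times their joint law under $\QQ_{k,T}$. Indeed, as in \eqref{eq:change}, the two laws differ only in the factors $G_{l,T}$ and $F_{l,T}$ for $l\ne k$. By $(*)$, under $\QQ_{k,T}$ the last $d$ bits of the planted route are uniform and independent of the plan and of the earlier bits. The mean of $f_k$ under $\QQ_{k,T}$ is thus at most $2^{-d}$. Markov's inequality gives
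\[
\PP\Big[\CG_T\text{ and }\sum_kf_k>1\Big]\le eK2^{-d}\le0.001.
\]
Hence, $\sum_kf_k\le1$ except with probability $0.03$. By Lemma~\ref{lem:trunc}, the same holds in case (b) except with probability $0.03+2K\delta\le0.23$.

Every route other than the planted one first leaves it in some layer $h$, and there it uses resource $(h,\theta_h)$. In a feasible solution, these routes carry a total flow of at most $HK/n$. If $\sum_kf_k\le1$, the utility of feasible plans is therefore at most $HK/n+1\le2HK/n$.

It remains to bound $Z$. The number of planted routes that use a given resource is binomial with mean $K/n$. By the Chernoff bound, it exceeds $2K/n$ with probability at most $e^{-K/(3n)}\le1/(20m)$. With probability at least $0.95$, sending half a unit along every planted route is thus feasible, and $Z\ge K/2$.

By averaging, there is an instance with $Z\ge K/2$ on which the plans are feasible and have utility above $2HK/n$ with probability at most $0.23/0.95<1/4$. Since $n\ge\frac12\min\{W,m/H\}$, we have $2HK/n\le8(H/W+H^2/m)Z$ on this instance.
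\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The right inequality is trivial for $T\ge m$. For $T<m$, Theorem~\ref{thm:lower}(b) applies with $H=O(T\Lambda)$, and its instance has $z\ge1/2\ge\zeta$.

For the left inequality, put $\Lambda_1=\log(2mW/\zeta)\le\Lambda$. Take $\alpha=1/4$, $\beta=1/3$ and $\eta=e^{-C_1\Lambda_1}$, where $C_1\ge1$ is a constant chosen below. Apply Theorem~\ref{thm:path} with $T$ rounds, and Proposition~\ref{prop:mw} with $\min\{T,\lceil W\Lambda_1\rceil\}$ rounds. Apart from the additive loss $\eta K$, they guarantee the fractions
\[
\frac c{C_1^2}\min\Big\{1,\frac{T^2}{m\Lambda_1^2}\Big\}\qquad\text{and}\qquad\frac c{C_1^2}\min\Big\{1,\frac T{W\Lambda_1}\Big\},
\]
respectively. Both are at least $c/(C_1^2mW\Lambda_1^2)$. For a sufficiently large absolute constant $C_1$, this is at least $2\eta/\zeta$. When $z\ge\zeta$, the additive loss then removes at most half of either guarantee. The requirements on $K\epsilon^2$ are polynomial in $2mW/\zeta$. The parties run the protocol with the larger guarantee, which they can identify from the public parameters.
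\end{proof}

\end{document}
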